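# Coherent Binary Response Forecasting across Horizons under a Factor-Augmented Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary factor-augmented regressions are fitted one horizon at a time, with the same link function at each horizon. This paper asks when all of these regressions can be correctly specified together. For stationary, mixing predictors with full support and mild conditional moment bounds, we show that the probit is the only smooth link with this property. The predictors may have any dimension and need not be linear or Markov. Under further moment and genericity conditions they must follow a Gaussian vector autoregression, so that direct and iterated forecasts coincide. With one bounded, continuously distributed predictor and no intercept, the conclusion is reversed: the probit is impossible, and an explicit Markov chain attains the logit.

## 1 Introduction

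Factor-augmented regression condenses a large panel into a few principal components and uses them as predictors (Stock and Watson, 2002; Bai and Ng, 2006). Cheng, Cong, Liu and Yang (2025) carry the approach over to binary outcomes. Their model at horizon $h$ is

$$y_{t+h}=1\{a_h+b_h^\top z_t\ge \epsilon_{t+h}\},\qquad z_t=(w_t^\top,f_t^\top)^\top, \tag{1.1}$$

where $w_t$ is observed and $f_t$ contains the latent factors of the panel. The error has a known distribution function $G$, which we call the link. Their theory allows a general link, and their simulations use normal and logistic errors. They forecast U.S. recessions by refitting (1.1) at $h=1,3,6,9,12$.

Such refitting is standard. Estrella and Mishkin (1998) use it with the probit, and Campbell, Hilscher and Szilagyi (2008) use it with the logit. Like other direct forecasts (Marcellino, Stock and Watson, 2006), it is attractive because it seems to need no model for the dynamics of the predictors. Iterated alternatives are studied by Kauppi and Saikkonen (2008) and Fornari and Lemke (2010).

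The regressions at different horizons nevertheless constrain each other, because successive conditional probabilities of one event form a martingale. We ask for which links, and for which predictor processes, they can all be right. To our knowledge this question has not been posed. Let $\mathcal F_t$ be the forecaster's information. We call the model **coherent** if, for some $h_0$,

$$\mathbb P(y_{t+h}=1\mid\mathcal F_t)=G(a_h+b_h^\top z_t)\quad\text{and}\quad b_h\ne0,\qquad\text{for all }t\text{ and all }h\ge h_0. \tag{1.2}$$

The coefficients are otherwise unrestricted. If one forecast is constant, so are those at all longer horizons. The condition $b_h\neq0$ therefore excludes only predictability that ends after finitely many periods.

Two strands of earlier work are closest. Wang and Louis (2003) ask when a link keeps its shape after an independent random intercept is integrated out. Their bridge distribution achieves this for the logit, as the normal distribution does for the probit. Lee and Dunson (2024) extend it to processes. In our setting a bridge reconciles two horizons, and it does not single out either link.

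The second strand is the consistency problem for yield curves, where a prescribed form of the curve restricts the factor dynamics (Duffie and Kan, 1996; Filipović, 1999, 2002; Cheng and Tehranchi, 2015). Those papers work with continuous-time Itô processes and match coefficients in a differential equation. We borrow their viewpoint, and coefficient matching enters the proof of Theorem 2. Here, however, the link is unknown, time is discrete and the transition law is arbitrary, so no differential equation is available at the outset.

The paper makes three contributions. (i) For predictors with full support, coherence forces the probit link. In particular, a logit is misspecified at infinitely many horizons unless predictability ends. (ii) Generically, coherence also forces the predictors to be a Gaussian VAR(1) and determines the coefficients by a recursion. A direct probit specification that is correct at every horizon thus already contains the Gaussian dynamic model that it appears to avoid. (iii) The support condition is essential. For one bounded predictor without an intercept, the probit and the logit exchange roles.

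Section 2 states the assumptions and theorems. Section 3 gives examples that mark their limits, and Section 4 concludes. All theorems are proved in the appendix.

We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\Lambda(u)=1/(1+e^{-u})$. The monic Hermite polynomials are defined by $\phi^{(n)}=(-1)^n\mathit{He}_n\,\phi$. The Euclidean, $L^2(\mathbb P)$ and supremum norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The symbol $\succeq$ denotes the positive semidefinite order, and $C$ is a constant that may change from line to line.

## 2 Model and main results

### 2.1 Model and assumptions

The information $\mathcal F_t$ is generated by the current and past values of a process that contains $z_t$ and is strictly stationary jointly with $y_t$. It need not contain $y_t$, so publication lags are allowed. We treat the factors as observed, since correct specification is a population property.

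Cheng et al. (2025) condition on $z_t$ alone. This agrees with (1.2) in designs like their simulations, where $z_t$ is Markov, $\mathcal F_t$ is its history, and $y_{t+1}$ is generated from $z_t$ and an error independent of the predictors.

Put $u_h(x)=a_h+b_h^\top x$. By iterated expectations, coherence implies

$$\mathbb E[G(u_h(z_{t+j}))\mid\mathcal F_t]=G(u_{h+j}(z_t)),\qquad h\ge h_0,\ j\ge0. \tag{2.1}$$

**Assumption 1.**

1. The stationary process $\{y_t,z_t\}$ is $\alpha$-mixing, and $z_t$ has a finite, positive definite covariance matrix.
2. The distribution function $G$ is three times continuously differentiable, and $G'>0$ on $\mathbb R$.

No mixing rate is required. The second condition covers the normal, logistic, Student and extreme value links.

The spaces $\operatorname{span}\{b_j:j\ge h\}$ decrease with $h$, so they eventually equal one space of dimension $d\ge1$. We increase $h_0$ accordingly, replace $z_t$ by the $d$ coordinates of its projection on this space, and standardize. From now on,

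$$\mathbb Ez_t=0,\qquad \operatorname{Var}(z_t)=I_d,\qquad \operatorname{span}\{b_j:j\ge h\}=\mathbb R^d\quad\text{for every }h\ge h_0. \tag{2.2}$$

This discards predictors that matter only at short horizons, and the remaining assumptions do not restrict them. Define the innovation $\eta_{t+1}=z_{t+1}-\mathbb E(z_{t+1}\mid\mathcal F_t)$ and its covariance $\bar\Sigma=\mathbb E\eta_1\eta_1^\top$.

**Assumption 2.** There are an event $\mathcal C\in\mathcal F_0$ of positive probability and constants $M<\infty$ and $\delta\in(0,1]$ such that:

1. the law of $z_0$ given $\mathcal C$ has support $\mathbb R^d$;
2. on $\mathcal C$, $\ \mathbb E(\|\eta_1\|^{2+\delta}\mid\mathcal F_0)\le M$ and $\mathbb E(\eta_1\eta_1^\top\mid\mathcal F_0)\succeq\bar\Sigma/M$.

Assumption 2 leaves the conditional mean unrestricted. The matrix $\bar\Sigma$ may be singular, so lags can be used as predictors. The bounds are needed only on $\mathcal C$. In a stochastic volatility model, for instance, $\mathcal C$ can be the event that current volatility lies in a compact subset of $(0,\infty)$.

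### 2.2 The link function

Our main result identifies the link and describes the slopes at long horizons.

**Theorem 1.** *Suppose that the model is coherent and that Assumptions 1 and 2 are satisfied.*

*(a) $G$ is a normal distribution function.*

*(b) For large $h$, the vectors $b_h,\dots,b_{h+d-1}$ form a basis of $\mathbb R^d$. The coefficients in $b_{h+d}=\sum_{i=0}^{d-1}c_{h,i}b_{h+i}$ converge geometrically to limits $c_i$. The roots $\rho_1,\dots,\rho_d$ of $\rho^d-\sum_{i=0}^{d-1}c_i\rho^i$ lie in the open unit disc and are not all zero.*

To see the mechanism, let $\psi=G''/G'$. At long horizons $b_h$ is small, and one period of noise with covariance $\Sigma$ shifts an index value $u$ by about $\frac12\psi(u)\,b_h^\top\Sigma b_h$. The predictors can be arbitrarily large, so $u$ still ranges over the whole line. With a linear conditional mean and a constant variance, $\psi$ would have to be affine, which characterizes the normal law. The difficulty is to show that a nonlinear mean and a varying variance cannot offset the curvature of $\psi$. We do this by comparing the rates at which their contributions decay across horizons.

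### 2.3 The dynamics of the predictors

By Theorem 1 we may absorb location and scale into the coefficients and take $G=\Phi$. Let $p=\mathbb P(y_t=1)$.

**Assumption 3.**

1. For every $n$, $\mathbb E\|z_0\|^n<\infty$ and $\mathbb E(\|\eta_1\|^n\mid\mathcal F_0)$ is bounded on $\mathcal C$.
2. The products $\rho^{\mathbf k}=\rho_1^{k_1}\cdots\rho_d^{k_d}$, for $\mathbf k\in\{0,1,2,\dots\}^d$, are all distinct.
3. $\mathit{He}_n(\Phi^{-1}(p))\ne0$ for every $n$.

The last two conditions are generic. The second holds automatically when $d=1$, and in general it excludes a Lebesgue null set of vectors $(c_0,\dots,c_{d-1})$. The third excludes countably many base rates, among them $p=1/2$.

**Theorem 2.** *Suppose that the model is coherent and that Assumptions 1 to 3 are satisfied. Then, for some matrix $A$,*

$$z_{t+1}=Az_t+\eta_{t+1},\qquad \eta_{t+1}\sim\mathcal N(0,\bar\Sigma)\ \text{ independent of }\mathcal F_t,$$

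*and for all $h\ge h_0$,*

$$a_{h+1}=\frac{a_h}{\sqrt{1+b_h^\top\bar\Sigma b_h}},\qquad b_{h+1}=\frac{A^\top b_h}{\sqrt{1+b_h^\top\bar\Sigma b_h}}. \tag{2.3}$$

The converse direction is familiar. For $\eta\sim\mathcal N(0,\bar\Sigma)$,

$$\mathbb E\,\Phi(u+b^\top\eta)=\Phi\Big(u\Big/\sqrt{1+b^\top\bar\Sigma b}\Big). \tag{2.4}$$

Under a Gaussian VAR, a probit at one horizon therefore yields a probit at every longer horizon. Theorem 2 shows that, generically, there is no other coherent model.

This conclusion can be checked against data. The transformed forecasts $\Phi^{-1}(\mathbb P(y_{t+h}=1\mid\mathcal F_t))$ must form a Gaussian process, and the separately fitted coefficients must obey (2.3) in the population. Both restrictions are invariant to invertible linear transformations of $z_t$, so the rotation left undetermined by principal components does not affect them.

### 2.4 Bounded predictors

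The proof of Theorem 1 uses very large values of the predictors. Likelihood theory for binary models often confines the index to a bounded set, and the next result shows that the answer can then change.

**Theorem 3.** *Consider models with $d=1$ and $a_h=0$ for all $h$.*

*(a) If Assumption 1.1 holds and $z_t$ is bounded with infinite support, then the probit model is not coherent.*

*(b) There is a stationary, uniformly ergodic Markov chain $z_t$, with a symmetric density on $[-1,1]$, that has the following property. Let $b_1>0$, let $\epsilon_t$ be i.i.d. standard logistic and independent of the chain, and put $y_{t+1}=1\{b_1z_t\ge\epsilon_{t+1}\}$. Then there are $b_h>0$ with*

$$\mathbb P(y_{t+h}=1\mid z_s,y_s,\ s\le t)=\Lambda(b_hz_t)\qquad\text{for every }h\ge1.$$

The chain in (b) can be rescaled to unit variance to conform with (2.2). The contrast between the two parts comes from the complex plane, where $\Phi$ is entire and $\Lambda$ has a regular sequence of poles. We build the chain by Möbius inversion over these poles. This way of inverting kernels is classical; see Chen (1990) for its use in physics. The prime number theorem supplies the bound that makes the result a transition density.

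## 3 Examples

The following examples show what happens when a hypothesis is removed. Each starts from the one-step model (1.1), with i.i.d. errors independent of the predictors.

**Example 1 (stationarity).** For $\gamma\in(0,1)$, the bridge variable $\eta$ of Wang and Louis (2003) satisfies $\mathbb E\Lambda(u+\eta)=\Lambda(\gamma u)$. It has a positive density with exponential tails. Let $z_{t+1}=\rho z_t+\eta_{t+1}$ with i.i.d. bridge innovations, and take $G=\Lambda$ and $b_1=1$. The logit then also holds at $h=2$, with $b_2=\gamma\rho$. In the explosive case $\rho=1/\gamma$, the argument repeats and the logit holds at all horizons. For $0<|\rho|<1$, Theorem 1 shows that it fails at infinitely many.

**Example 2 (finite variance).** Let $G$ be the standard Cauchy link, and let $z_t$ be a stationary AR(1) process with standard Cauchy innovations and $\rho\neq0$. Since $\mathbb EG(u+b\eta)=G(u/(1+|b|))$, the model is coherent.

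**Example 3 (predictors on a curve).** Take a coherent probit in a Gaussian AR(1) variable $g_t$, and let $Q(u)=u+u^3$ and $G=\Phi\circ Q^{-1}$. Then $\Phi(a_h+b_hg_t)=G(Q(a_h+b_hg_t))$, and the new index is affine in $(g_t,g_t^2,g_t^3)$. This is a coherent model with a smooth non-normal link. It satisfies Assumption 1 but not Assumption 2.

**Example 4 (base rate one half).** Let $g\ne0$ be continuous, even and compactly supported, with integral zero. For $0<|\rho|<1$ and small $\varepsilon>0$, consider the transition density

$$\phi(z-\rho x)+\varepsilon\,1\{|x|\le1\}\,g(z).$$

It is positive, has mean $\rho x$ and has uniformly bounded central moments. The usual drift criterion gives a stationary, geometrically mixing chain. Since $\Phi(bz)-1/2$ is odd in $z$, the perturbation does not change $\mathbb E[\Phi(bz_{t+1})\mid z_t]$. The probit without an intercept is therefore coherent, although the transition law is not Gaussian. Hence Assumption 3.3 cannot be dropped.

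## 4 Conclusion

Using one binary factor-augmented specification at every horizon is a strong restriction. Under Assumptions 1 and 2 it is possible only for the probit, and under Assumption 3 only for Gaussian autoregressive predictors. For a single bounded predictor with infinite support and no intercept, it is possible for the logit and impossible for the probit.

These results concern exact specification at all large horizons. They do not say how many horizons a non-normal link can accommodate, or how large the resulting forecast error must be. Those questions remain open, as does the bounded case with an intercept or several predictors.

## A Appendix

### A.1 Lemmas and proofs

In this subsection the model is coherent and (2.2) is in force. We write $a=G^{-1}(p)$ and $\psi=G''/G'$. Lemma A.1 gives the decay of the slopes, and Lemma A.2 expands the martingale identity at long horizons. Lemma A.3 derives a limiting linear recurrence for the slopes. Lemma A.4 is used only for Theorem 2.

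**Lemma A.1.** *Under Assumption 1, as $h\to\infty$:*

*(a) $(a_h,b_h)\to(a,0)$;*

*(b) $\sup_{j\ge0}\|\mathbb E(b_h^\top z_j\mid\mathcal F_0)-b_{h+j}^\top z_0\|_2=o(\|b_h\|)$;*

*(c) there is $\theta<1$ such that $\|b_{h+j}\|\le C\theta^j\|b_h\|$ for all large $h$ and all $j\ge0$.*

**Lemma A.2.** *Under Assumptions 1 and 2, for every $x\in\mathbb R^d$ there is a probability measure $K_x$, with mean $m(x)$ and covariance $\Sigma(x)$, such that*

$$\int\|z-m(x)\|^{2+\delta}K_x(dz)\le M,\quad \Sigma(x)\succeq\bar\Sigma/M,\quad \int G(u_h(z))K_x(dz)=G(u_{h+1}(x))\ \ (h\ge h_0). \tag{A.1}$$

*For each $L<\infty$, as $h\to\infty$ and uniformly over $x$ with $|b_{h+1}^\top x|\le L$,*

$$u_{h+1}(x)=u_h(m(x))+\tfrac12\psi(u_{h+1}(x))\,b_h^\top\Sigma(x)b_h+O(\|b_h\|^{2+\delta}). \tag{A.2}$$

For the next lemma, let

$$\mathcal H_h=\{(b_{h+j}^\top x)_{j\ge0}:x\in\mathbb R^d\}.$$

By (2.2) and Lemma A.1, this is a $d$-dimensional subspace of the Banach space of real sequences tending to zero, with norm $\|\cdot\|_\infty$.

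**Lemma A.3.** *Under Assumptions 1 and 2, the following statements hold.*

*(a) There are a shift-invariant, $d$-dimensional space $\mathcal B$ of sequences tending to zero and, for large $h$, linear bijections $J_h:\mathcal H_h\to\mathcal B$ with*

$$|(J_h\xi-\xi)_j|\le C\|\xi\|_\infty\|b_{h+j}\|^2,\qquad j\ge0. \tag{A.3}$$

*(b) $\mathcal B$ is the real solution space of a recurrence $\xi_{j+d}=\sum_{i<d}c_i\xi_{j+i}$ whose roots lie in the open unit disc. For large $h$, the vectors $b_h,\dots,b_{h+d-1}$ form a basis, and $c_{h,i}=c_i+O(\|b_h\|^2)$.*

*(c) Some root is nonzero. Moreover, there are $h_1$, $R\in(0,1)$ and an integer $\nu\ge0$ such that*

$$b_{h_1+n}=n^\nu R^n\{P_n+o(1)\}. \tag{A.4}$$

*Here $P_n=\sum_\omega p_\omega\omega^n$ is an $\mathbb R^d$-valued finite sum over complex numbers $\omega$ of modulus one, and it is not identically zero.*

**Lemma A.4.** *Under Assumptions 1, 2 and 3.2, let $\Psi$ be infinitely differentiable near $0\in\mathbb R^d$, with $\Psi(b_h)=0$ for all large $h$. Then the Taylor series of $\Psi$ at $0$ vanishes.*

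**Proof of Lemma A.1.** (a) Since $G(u_h(z_0))=\mathbb E(y_h\mid z_0)$,

$$\mathbb E|G(u_h(z_0))-p|=2\operatorname{Cov}\big(y_h,1\{G(u_h(z_0))>p\}\big)\le2\alpha(h)\to0,$$

where $\alpha(h)$ is the mixing coefficient. Thus $u_h(z_0)\to a$ in probability. Suppose that $(a_h-a,b_h)$ did not tend to zero. Dividing by its norm along a subsequence would give a nonzero affine function that vanishes at $z_0$ almost surely. This contradicts $\operatorname{Var}(z_0)=I_d$.

(b) The function $G$ is bounded and locally Lipschitz, so $|G(a_h+v)-G(a_h)|\le C|v|$ for all real $v$. By dominated convergence,

$$\|G(u_h(z_0))-G(a_h)-G'(a)b_h^\top z_0\|_2=o(\|b_h\|).$$

Subtracting the mean gives $\|G(u_h(z_0))-p-G'(a)b_h^\top z_0\|_2\le\varepsilon_h\|b_h\|$ for some $\varepsilon_h\downarrow0$. By (2.1) and stationarity,

$$G'(a)\,\|\mathbb E(b_h^\top z_j\mid\mathcal F_0)-b_{h+j}^\top z_0\|_2\le\varepsilon_h(\|b_h\|+\|b_{h+j}\|).$$

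The conditional expectation has norm at most $\|b_h\|$. Hence $\|b_{h+j}\|\le2\|b_h\|$ for large $h$ and all $j$, and (b) follows.

(c) Taking covariances with $z_0$ in (b) gives $b_{h+j}=\mathbb E(z_0z_j^\top)b_h+o(\|b_h\|)$. Mixing and square integrability imply $\mathbb E(z_0z_j^\top)\to0$, by truncation. So for one fixed $J$ and all large $h$, $\|b_{h+J}\|\le\|b_h\|/2$. Together with $\|b_{h+j}\|\le2\|b_h\|$, this proves (c). ∎

**Proof of Lemma A.2.** For almost every outcome in $\mathcal C$, the conditional law of $z_1$ given $\mathcal F_0$ satisfies (A.1) with $x=z_0$. These values of $x$ are dense.

Let $x$ be arbitrary, and take $x_n\to x$ from the dense set. The centred versions of $K_{x_n}$ are tight. If $b_h^\top m(x_n)$ were unbounded for some $h$, then $G(u_{h+1}(x_n))$ would tend to $0$ or $1$ along a subsequence, which is impossible. By (2.2), $m(x_n)$ is therefore bounded, and $K_{x_n}$ has a weak limit point $K_x$. The moment bound passes to the limit and makes the means and covariances converge. Since $G$ is bounded and continuous, $K_x$ satisfies (A.1).

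Because $G$ is uniformly continuous and $b_h\to0$, (A.1) gives

$$\sup_x|G(u_{h+1}(x))-G(u_h(m(x)))|\to0.$$

Thus, for large $h$ and $|b_{h+1}^\top x|\le L$, the number $u=u_h(m(x))$ lies in a fixed compact interval. For such $u$ and every real $v$,

$$|G(u+v)-G(u)-G'(u)v-\tfrac12G''(u)v^2|\le C|v|^{2+\delta}.$$

This follows from Taylor's theorem when $|v|\le1$, and from boundedness of $G$ when $|v|>1$. Setting $v=b_h^\top(z-m(x))$ and integrating yields

$$G(u_{h+1}(x))=G(u)+\tfrac12G''(u)\,b_h^\top\Sigma(x)b_h+O(\|b_h\|^{2+\delta}).$$

Applying $G^{-1}$ gives (A.2) with $\psi(u)$ in place of $\psi(u_{h+1}(x))$. The two differ by $O(\|b_h\|^2)$, which completes the proof. ∎

**Proof of Lemma A.3.** (a) By Auerbach's lemma, $\mathcal H_{h+1}$ has a basis of unit vectors $\xi^1,\dots,\xi^d$ in which every $\xi$ has coordinates of size at most $\|\xi\|_\infty$. Write $\xi^i=(b_{h+1+j}^\top x_i)_j$, and define a linear map $T_h:\mathcal H_{h+1}\to\mathcal H_h$ by

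$$T_h\xi^i=\big(b_{h+j}^\top\{m(x_i)-m(0)\}\big)_{j\ge0}.$$

Apply (A.2) with $L=1$, at horizon $h+j$, to the points $x_i$ and $0$, and subtract. For large $h$ this gives

$$|(T_h\xi-\xi)_j|\le C\|\xi\|_\infty\|b_{h+j}\|^2\qquad\text{for all }\xi\in\mathcal H_{h+1}\text{ and }j\ge0.$$

In particular $\|T_h\xi-\xi\|_\infty\le\|\xi\|_\infty/2$ for large $h$. Then $T_h$ is bijective, and its inverse $V_h$ obeys the displayed bound with $2C$.

By Lemma A.1(c), $\sum_{n\ge h}\|b_{n+j}\|^2\le C\|b_{h+j}\|^2$. The products $V_n\cdots V_h$ are therefore uniformly bounded, and they converge as $n\to\infty$ to a map $J_h$ satisfying (A.3). This map is injective for large $h$. Since $J_h=J_{h+1}V_h$, its range $\mathcal B$ does not depend on $h$.

Let $S$ be the shift, $(S\xi)_j=\xi_{j+1}$, and let $\zeta\in\mathcal B$. By (A.3), $J_h^{-1}\zeta\to\zeta$. Also $SJ_h^{-1}\zeta\in\mathcal H_{h+1}$, so $J_{h+1}SJ_h^{-1}\zeta\to S\zeta$. As $\mathcal B$ is closed, $S\zeta\in\mathcal B$.

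(b) Let $\rho^d-\sum_{i<d}c_i\rho^i$ be the characteristic polynomial of $S$ on $\mathcal B$. By the Cayley–Hamilton theorem, every element of $\mathcal B$ solves the recurrence. Comparing dimensions shows that $\mathcal B$ is the whole solution space. All solutions tend to zero, so the roots lie in the open unit disc.

On $\mathcal B$ we have $\|\zeta\|_\infty\le C\max_{i<d}|\zeta_i|$. By (A.3), the same inequality holds on $\mathcal H_h$ for large $h$, with a larger constant. Hence $b_h,\dots,b_{h+d-1}$ form a basis. Take $\xi\in\mathcal H_h$ whose first $d$ entries are zero except for $\xi_i=1$. Then (A.3) gives $c_{h,i}=\xi_d=c_i+O(\|b_h\|^2)$.

(c) Fix a large $h_1$ and apply $J_{h_1}$ to each coordinate of $(b_{h_1+n})_{n\ge0}$. This produces a vector solution $\bar b_n$ of the recurrence with

$$b_{h_1+n}=\bar b_n+O(\|b_{h_1+n}\|^2).$$

Since $0\ne b_h\to0$, we have $\|\bar b_n\|/\|b_{h_1+n}\|\to1$. So $\bar b_n$ is not eventually zero, and some root is nonzero. For $n\ge d$, $\bar b_n$ is a finite sum of vector multiples of terms $n^l\rho^n$. Let $R$ be the largest modulus that occurs, and $\nu$ the highest power of $n$ at that modulus. This gives (A.4). ∎

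**Proof of Lemma A.4.** We use the discrete Levinson theorem (Benzaid and Lutz, 1987; Elaydi, 2005, Chapter 8) in the following form. Suppose that $c_{h,0}\neq0$, that $\sum_h|c_{h,i}-c_i|<\infty$ for each $i$, and that the limiting polynomial has distinct nonzero roots $\rho_i$. Then the recurrence $\xi_{h+d}=\sum_{i<d}c_{h,i}\xi_{h+i}$ has a basis of solutions of the form $\rho_i^h(1+o(1))$.

The hypotheses hold for large $h$, by Lemmas A.1 and A.3 and Assumption 3.2. The complex solutions of this recurrence are exactly the sequences $b_h^\top x$ with $x\in\mathbb C^d$. Hence $\mathbb C^d$ has a basis $x_1,\dots,x_d$ with

$$b_h^\top x_i=\rho_i^h(1+o(1)). \tag{A.5}$$

Write the Taylor series of $\Psi$ as $\sum_{\mathbf k}\kappa_{\mathbf k}\prod_i(b^\top x_i)^{k_i}$, and suppose it is nonzero. Let $\varrho>0$ be the largest $|\rho^{\mathbf k}|$ with $\kappa_{\mathbf k}\ne0$. Only finitely many $\mathbf k$ attain it. Expanding to an order at which the remainder is $o(\varrho^h)$, we obtain

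$$0=\varrho^{-h}\Psi(b_h)=\sum_{|\rho^{\mathbf k}|=\varrho}\kappa_{\mathbf k}(\rho^{\mathbf k}/\varrho)^h+o(1).$$

The numbers $\rho^{\mathbf k}/\varrho$ in the sum are distinct and have modulus one. The Cesàro means of the squared modulus of the sum therefore converge to $\sum_{|\rho^{\mathbf k}|=\varrho}|\kappa_{\mathbf k}|^2>0$, a contradiction. ∎

### A.2 Proofs of the main theorems

**Proof of Theorem 1.** Part (b) follows from Lemmas A.1(c) and A.3. We prove (a) in three steps.

*Step 1: limiting directions.* Let $\rho$ be a nonzero root of smallest modulus, and put $r=|\rho|$. By simultaneous Diophantine approximation, there is an infinite set $\mathcal I$ of positive integers along which $(\rho/r)^n\to1$ and $\omega^n\to1$ for every $\omega$ in (A.4). Along $\mathcal I$ we then have $P_{j+n}\to P_j$ for each $j$.

Put $h=h_1+n$ and $\gamma_n=n^\nu R^n$. By (A.4) and Lemma A.1(c), as $n\to\infty$ in $\mathcal I$,

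$$b_{h+j}/\gamma_n\to v_j:=R^jP_j,\qquad \|b_{h+j}\|\le C\theta^j\gamma_n. \tag{A.6}$$

Lemma A.1(b) shows that, as $l\to\infty$,

$$b_l^\top\bar\Sigma b_l=\|b_l\|^2-\|\mathbb E(b_l^\top z_1\mid\mathcal F_0)\|_2^2=\|b_l\|^2-\|b_{l+1}\|^2+o(\|b_l\|^2).$$

Hence $v_j^\top\bar\Sigma v_j=\|v_j\|^2-\|v_{j+1}\|^2$. The sequence $v_j$ tends to zero. It is not eventually zero, because some $P_j$ is nonzero and $P_{j+n}\to P_j$ along $\mathcal I$. We can therefore fix $k\ge d$ with $v_k^\top\bar\Sigma v_k>0$.

Define $\zeta_j=\operatorname{Re}(\rho^{j-k})$. Then $\zeta\in\mathcal B$, $\zeta_k=1$ and $\zeta_j=O(r^j)$. Choose $x_n\in\mathbb R^d$ with $(b_{h+1+j}^\top x_n)_j=J_{h+1}^{-1}\zeta$. By (A.3), this sequence converges uniformly to $\zeta$.

*Step 2: a limiting identity.* Fix a real $s\ne0$. Along a subsequence of $\mathcal I$, the matrices $\Sigma(\tau x_n)$ converge to limits $\Sigma_\tau$ for $\tau\in\{0,1,s\}$. Put $q_j(\tau)=v_j^\top\Sigma_\tau v_j$. By (A.1),

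$$C^{-1}\le q_k(\tau)\le C, \tag{A.7}$$

where $C$ depends on neither $s$ nor the subsequence.

Apply (A.2) at horizon $h+j$ to the points $sx_n$, $x_n$ and $0$. A single $L$ serves for all $j$ and $n$. Add the three equations with weights $1$, $-s$ and $-(1-s)$. The left-hand sides cancel, and so do the intercepts on the right. With $\tilde m_n=m(sx_n)-s\,m(x_n)-(1-s)m(0)$, we obtain

$$-2\gamma_n^{-2}\,b_{h+j}^\top\tilde m_n\ \to\ \Delta_j:=\psi(a+s\zeta_j)q_j(s)-s\,\psi(a+\zeta_j)q_j(1)-(1-s)\psi(a)q_j(0).$$

By (A.2) and (A.6), the left-hand side is $O(\theta^{2j})$ uniformly in $n$, so the convergence is uniform in $j$. As a sequence in $j$, the left-hand side belongs to $\mathcal H_h$. It follows from (A.3) that $\Delta\in\mathcal B$.

*Step 3: comparison of decay rates.* Write $\psi(a+v)=\psi(a)+v\chi(v)$. The function $\chi$ is continuous because $\psi$ is continuously differentiable. Rearranging the definition of $\Delta_j$ gives

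$$s\zeta_j\{\chi(s\zeta_j)q_j(s)-\chi(\zeta_j)q_j(1)\}=\Delta_j-\psi(a)\{q_j(s)-s\,q_j(1)-(1-s)q_j(0)\}. \tag{A.8}$$

For $j\ge d$, the right-hand side is a finite sum of terms $\pi_\lambda(j)\lambda^j$, with polynomials $\pi_\lambda$ and distinct bases $\lambda$. Bases from $\Delta\in\mathcal B$ have modulus at least $r$, and those from $q_j$ have modulus $R^2$. If some $\pi_\lambda$ is nonzero, the generating function of this sum has a pole at $1/\lambda$, where $|\lambda|\ge\min(r,R^2)$.

The left-hand side of (A.8), however, is $O((rR^2)^j)$, and $rR^2<\min(r,R^2)$. No such pole can exist. Both sides of (A.8) therefore vanish for all $j\ge d$.

Taking $j=k$ gives

$$\chi(s)q_k(s)=\chi(1)q_k(1). \tag{A.9}$$

Next take $j=k+n$ with $n\to\infty$ in $\mathcal I$. Then $\zeta_j/r^n\to1$ and $q_j(\tau)/R^{2n}\to q_k(\tau)$, so

$$\chi(0)q_k(s)=\chi(0)q_k(1). \tag{A.10}$$

If $\chi(0)\ne0$, then (A.7), (A.9) and (A.10) give $\chi(s)=\chi(1)$ for every $s\neq0$. If $\chi(0)=0$, then (A.7) and (A.9) give $|\chi(1)|\le C|\chi(s)|\to0$ as $s\to0$. In that case $\chi(1)=0$, and (A.9) gives $\chi\equiv0$.

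In both cases $\chi$ is constant, so $(\log G')'=\psi$ is affine. A probability density on $\mathbb R$ whose logarithm is a polynomial of degree at most two is normal. ∎

**Proof of Theorem 2.** Here $G=\Phi$ and $a=\Phi^{-1}(p)$. We write $\simeq$ for equality of Taylor series at $b=0$.

*Step 1: the conditional central moments are constant.* Define $a(b)$ by $\mathbb E\Phi(a(b)+b^\top z_0)=p$. This function is smooth, by Assumption 3.1 and the implicit function theorem. It satisfies $a(0)=a$ and $a(b_h)=a_h$.

Let $K^\omega$ be the conditional law of $z_1$ given $\mathcal F_0$ at the outcome $\omega$. We work on a set of probability one on which $K^\omega$ has all moments, obeys the bounds of Assumption 3.1 when $\omega\in\mathcal C$, and satisfies (2.1) with $j=1$ for every $h$. The function

$$\Psi_\omega(b)=\Phi^{-1}\Big(\int\Phi(a(b)+b^\top z)K^\omega(dz)\Big)$$

is smooth, with $\Psi_\omega(0)=a$ and $\Psi_\omega(b_h)=u_{h+1}(z_0(\omega))$.

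Choose outcomes $\omega_0,\dots,\omega_d$ at which the values of $z_0$ are affinely independent. Let $x\mapsto\tilde a(b)+\tilde b(b)^\top x$ be the affine function that takes the value $\Psi_{\omega_i}(b)$ at $z_0(\omega_i)$. Its coefficients are smooth, with $\tilde a(0)=a$ and $\tilde b(0)=0$, and it equals $u_{h+1}$ when $b=b_h$. By Lemma A.4, for every $\omega$ and $x=z_0(\omega)$,

$$\int\Phi(a(b)+b^\top z)K^\omega(dz)\simeq\Phi(\tilde a(b)+\tilde b(b)^\top x). \tag{A.11}$$

Consider the terms of degree $n\ge1$ in $b$. On the right they form a polynomial in $x$ of degree at most $n$. On the left they equal

$$\frac{\Phi^{(n)}(a)}{n!}\int(b^\top z)^nK^\omega(dz)$$

plus a linear combination, with nonrandom coefficients, of lower-order moments of $K^\omega$. Assumption 3.3 gives $\Phi^{(n)}(a)\ne0$. By induction, every moment of $K^\omega$ of order $n$ is a nonrandom polynomial in $z_0(\omega)$ of degree at most $n$.

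In particular the conditional mean is affine, and it equals $Az_0$ because $\mathbb Ez_t=0$. The conditional moments of $\eta_1$ are polynomials in $z_0$. They are bounded on a dense subset of $\mathbb R^d$, so they are constant and equal the unconditional moments of $\eta_1$.

Finally, $A\ne0$. Otherwise Lemma A.1(b) would give $\|b_{h+1}\|=o(\|b_h\|)$, contrary to (A.5).

*Step 2: these moments are Gaussian.* Let $N(u,b)=\Phi^{-1}(\mathbb E\Phi(u+b^\top\eta_1))$, a smooth function of $(u,b)$. The Taylor series on the left of (A.11) depends only on the moments of $K^\omega$. Step 1 therefore gives

$$N(a(b)+b^\top Ax,\,b)\simeq\tilde a(b)+\tilde b(b)^\top x \tag{A.12}$$

for a dense set of $x$. By continuity, (A.12) holds for all $x$.

Suppose that the moments of $\eta_1$ first differ from those of $\mathcal N(0,\bar\Sigma)$ at order $n$. Then $n\ge3$. Let $\kappa(b)$ be $\mathbb E(b^\top\eta_1)^n$ minus its Gaussian counterpart, a nonzero homogeneous polynomial of degree $n$. By Taylor's theorem and (2.4),

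$$N(u,b)=\frac{u}{\sqrt{1+b^\top\bar\Sigma b}}+\frac{(-1)^{n-1}}{n!}\mathit{He}_{n-1}(u)\,\kappa(b)+O(\|b\|^{n+1}).$$

The remainder is smooth, and its $b$-derivatives up to order $n$ vanish at $b=0$ for every $u$. Its $u$-derivatives are thus also $O(\|b\|^{n+1})$, locally uniformly in $u$.

Choose $e$ with $Ae\ne0$, and differentiate (A.12) $n-1\ge2$ times in $x$ along $e$. The right-hand side vanishes, and we obtain

$$(b^\top Ae)^{n-1}\Big\{\frac{(-1)^{n-1}}{n}\kappa(b)+O(\|b\|^{n+1})\Big\}\simeq0.$$

The term of lowest degree is a product of nonzero polynomials, which is a contradiction.

The conditional moments of $\eta_1$ are therefore Gaussian. A Gaussian law is determined by its moments, so $\eta_1$ is $\mathcal N(0,\bar\Sigma)$ and independent of $\mathcal F_0$. Stationarity extends this to all $t$. Equations (2.1) and (2.4) then give (2.3). ∎

**Proof of Theorem 3(a).** Suppose that the probit is coherent. Let $\Phi_0=\Phi-1/2$, let $K_x$ now denote the law of $z_1$ given $z_0=x$, and put

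$$H_x(b)=\int\Phi_0(bz)K_x(dz).$$

For almost every $x$, the measure $K_x$ has bounded support, so $H_x$ is entire of order at most two. Also, by (2.1), $H_x(b_h)=\Phi_0(b_{h+1}x)$ for all $h\ge h_0$. Let $\mathcal X$ be the set of nonzero points of the support of $z_0$ with these properties. It is bounded and infinite.

Fix $x_0\in\mathcal X$, and define the holomorphic function $\varphi(b)=\Phi_0^{-1}(H_{x_0}(b))/x_0$ near zero. It satisfies $\varphi(0)=0$ and $\varphi(b_h)=b_{h+1}\ne0$ for large $h$, so it is not constant. The nonzero numbers $b_h$ tend to zero by Lemma A.1. The identity theorem then gives $H_x(b)=\Phi_0(x\varphi(b))$ near zero, for every $x\in\mathcal X$. Differentiating and taking ratios, we find

$$\exp\{(x_0^2-x^2)\varphi(b)^2/2\}=Q_x(b):=\frac{x_0H_x'(b)}{xH_{x_0}'(b)}. \tag{A.13}$$

Each $Q_x$ is meromorphic on $\mathbb C$, and $(x_0^2-x^2)\varphi\varphi'=Q_x'/Q_x$ near zero. Thus $\varphi\varphi'$ extends meromorphically to $\mathbb C$, with simple poles only. At a pole with residue $\varrho\ne0$, the number $\varrho(x_0^2-x^2)$ would be an integer for every $x\in\mathcal X$. This is impossible for a bounded infinite set.

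Hence $Q_x$ is entire and has no zeros. As an entire quotient of entire functions of order at most two, it has order at most two. By Hadamard's factorization theorem and (A.13), $\varphi^2$ is a polynomial of degree at most two. Since $\varphi(0)=0$ and $\varphi(b_h)=b_{h+1}$, we get $\varphi(b)=\rho b$ for a real $\rho\ne0$.

It follows that $\int\Phi_0(bz)K_x(dz)=\Phi_0(\rho xb)$ for all real $b$. Letting $b\to\infty$ shows that $z_1$ has the sign of $\rho z_0$ almost surely on $\{z_0\ne0\}$. Thus $\mathbb P(z_0>0,\,z_{2n}>0)=\mathbb P(z_0>0)$ for all $n$. Mixing now forces $\mathbb P(z_0>0)\in\{0,1\}$, which contradicts (2.2). ∎

**Proof of Theorem 3(b).** Let $T(v)=\tanh(\pi v/2)=2\Lambda(\pi v)-1$. We construct a transition density $k(x,z)$ on $[-1,1]$ and a map $\varphi:(0,\infty)\to(0,\infty)$ such that

$$\int_{-1}^1T(\beta z)\,k(x,z)\,dz=T(\varphi(\beta)x),\qquad \beta>0,\ |x|\le1. \tag{A.14}$$

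Induction on $h$ then proves the claim, with $b_{h+1}=\pi\varphi(b_h/\pi)$.

*Step 1: a rational kernel.* Write $\beta=2\tau/(1-\tau^2)$ with $\tau\in(0,1)$. Summing a geometric series gives

$$\sum_{n\text{ odd}}\tau^n\cos n\vartheta=\frac{\beta\cos\vartheta}{2(1+\beta^2\sin^2\vartheta)}.$$

The functions $\cos n\vartheta$ with $n$ odd are orthogonal on $(0,\pi/2)$. Substituting $z=\sin\vartheta$, we obtain

$$\tau^n=\frac2\pi\int_0^1\frac{\beta}{1+\beta^2z^2}\cos(n\arcsin z)\,dz,\qquad n\text{ odd}. \tag{A.15}$$

Set $\varphi(\beta)=\varepsilon(\tau-\tau^3)$, where $0<\varepsilon\le1/20$, and expand

$$T(\varepsilon x(\tau-\tau^3))=\sum_{n\text{ odd}}g_n(x)\tau^n.$$

For $|x|\le1$ and complex $|\tau|\le2$, the argument of $T$ has modulus at most $10\varepsilon\le1/2$. Since $T$ is holomorphic in the unit disc and $T(0)=0$, Cauchy's estimate gives $|g_n(x)|\le C\varepsilon2^{-n}$. Each $g_n$ is real and odd in $x$. Setting $\tau=1$ shows that $\sum_ng_n(x)=0$.

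Define $\ell_x(z)=0$ for $z>1$, and

$$\ell_x(z)=\frac1{2z}\sum_{n\text{ odd}}g_n(x)\{\cos(n\arcsin z)-1\},\qquad 0<z\le1.$$

The function $(\cos n\vartheta-1)/\sin\vartheta$ tends to zero at the origin, and its derivative is bounded by $Cn^2$ on $(0,\pi/2]$. Hence the supremum and the total variation of $\ell_x$ are at most $C\varepsilon$. With $W(v)=\frac4\pi\frac{v}{1+v^2}$, equation (A.15) yields

$$\int_0^1W(\beta z)\,\ell_x(z)\,dz=T(\varphi(\beta)x). \tag{A.16}$$

*Step 2: Möbius inversion.* The partial fraction expansion of $\tanh$ reads $T(v)=\sum_{m\text{ odd}}m^{-1}W(v/m)$. Let $\mu$ be the Möbius function. Since $\sum_{m\mid n}\mu(m)=1\{n=1\}$,

$$W(v)=\sum_{m\text{ odd}}\frac{\mu(m)}m\,T(v/m).$$

The rearrangement is valid because $|W(v)|\le C|v|$ makes the double series absolutely convergent.

For $0<z\le1$, put $k_x(z)=\sum_{m\text{ odd}}\mu(m)\ell_x(mz)$, which is a finite sum. Fubini's theorem applies because $|T(v)|\le C|v|$. Together with (A.16), it gives

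$$\int_0^1T(\beta z)k_x(z)\,dz=\sum_{m\text{ odd}}\frac{\mu(m)}m\int_0^1T(\beta z/m)\,\ell_x(z)\,dz=T(\varphi(\beta)x). \tag{A.17}$$

*Step 3: positivity.* The prime number theorem with its classical error term implies

$$\mathcal M(y):=\sum_{m\le y}\mu(m)=O\big(y/\log^2(2y)\big),\qquad y\ge1$$

(Montgomery and Vaughan, 2007, Section 6.2). The corresponding sum over odd $m$ equals $\sum_{i\ge0}\mathcal M(y/2^i)$. Splitting this sum at $2^i=\sqrt y$ shows that it obeys the same bound. Summation by parts and the variation bound on $\ell_x$ now give

$$|k_x(z)|\le\frac{C\varepsilon}{z\log^2(2/z)},\qquad |x|\le1,\ 0<z\le1. \tag{A.18}$$

For $0<|z|\le1$, define

$$\varpi(z)=\frac{\log2}{2|z|\log^2(2/|z|)},\qquad k(x,z)=\varpi(z)+\tfrac12\operatorname{sign}(z)\,k_x(|z|).$$

The function $\varpi$ is a symmetric probability density. By (A.18), we can fix $\varepsilon$ so small that $|k(x,z)-\varpi(z)|\le\varpi(z)/2$.

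The difference $k-\varpi$ is odd in $z$, so $k(x,\cdot)$ is a probability density. It is also odd in $x$, so $\varpi$ is invariant. The bound $k\ge\varpi/2$ is Doeblin's condition, which gives uniform ergodicity. Finally, $T$ is odd, so (A.17) is exactly (A.14). ∎
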